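\documentclass[oneside,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hardy}{\mathbb{H}^2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Statistical Depth Beyond Kernel Mean Embeddings:\\ Sharp Rates, Limit Theorems and Characterisation for $h$-Depth}
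\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $h$-depth is a kernel mean embedding, Wynne and Nagy showed that it is estimated at a dimension-free rate, obeys a uniform central limit theorem and, for suitable kernels, determines the distribution. This requires positive definiteness, which fails for most norms and most weight functions. We remove the requirement and replace each of the three conclusions by a sharp one. In $L^p([0,1])$ and $C([0,1])$ we find the minimax rate of every $h$-depth, and show that the sample depth attains it simultaneously at all points and all bandwidths. In an arbitrary separable normed space, all regular sample $h$-depths share a single rate. The central limit theorem holds in $L^p$ for all distributions if and only if $p\le 2$ and the weight function is Lipschitz on the logarithmic scale. In an infinite-dimensional Hilbert space, an $h$-depth determines all distributions if and only if its weight function does not extend to an even entire function of exponential type.
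\end{abstract}

\section{Introduction: \texorpdfstring{$h$}{h}-Depth Without Positive Definiteness}

A statistical depth ranks the points of a sample space by their centrality with respect to a distribution. In functional data analysis the sample space has infinite dimension, and few depths are known to be estimable uniformly over all of it. One of them is the $h$-depth of Cuevas, Febrero and Fraiman \cite{CFF06,CFF07}. Throughout, $\X\neq\{0\}$ is a separable real normed space, $B(x,r)$ is a closed ball in $\X$, and $\calP(\X)$ is the set of Borel probability measures on $\X$.

\begin{definition}\label{def:depth}
A \emph{profile} is a continuous, non-increasing function $\kappa\colon[0,\infty)\to[0,\infty)$ that is positive at zero and vanishes at infinity. The associated \emph{$h$-depth} is
\[
D_\kappa(x;P)=\int_\X\kappa(\norm{x-y})\,dP(y),\qquad x\in\X,\ P\in\calP(\X).
\]
\end{definition}

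\begin{remark}
A bandwidth $h>0$ is introduced by passing to $\kappa^h=\kappa(\cdot/h)$. We omit the customary factor $h^{-1}$, which has no effect on ranks. Results that are uniform in $h$ also cover bandwidths selected from the data.
\end{remark}

Let $P_n$ be the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $P$, and write
\[
\Delta_n(\kappa;P)=\sup_{x\in\X}\lvert D_\kappa(x;P_n)-D_\kappa(x;P)\rvert .
\]
Early consistency results were either confined to bounded sets \cite{Nagy15} or gave no rate \cite{GN17}. Wynne and Nagy \cite{WN} observed that $D_\kappa(\cdot;P)$ is a kernel mean embedding (KME) whenever $\kappa(\norm{x-y})$ is positive definite. For such depths they obtained the almost complete rate $\sqrt{\log n/n}$ for $\Delta_n$, consistency uniformly in $P$, and a central limit theorem (CLT) \cite[Theorems 5, 7 and 9]{WN}. In expectation the rate for KMEs is $n^{-1/2}$ \cite{TSM}, and there are versions that are uniform over families of positive definite kernels \cite{Sri16,CCR}. In Hilbert spaces, every positive definite $h$-depth determines $P$ \cite{WD,ZGD}.

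Positive definiteness is a severe restriction. By Schoenberg's theorem \cite{Sch38a}, in a space containing $\ell^2$ isometrically it forces
\begin{equation}\label{eq:mixture}
\kappa(t)=\int_{(0,\infty)} e^{-s^2t^2}\,d\pi(s)
\end{equation}
for a finite measure $\pi$. This excludes every compactly supported profile. The Gauss profile $e^{-t^2/2}$ is itself positive definite only for Hilbert norms, and no profile is positive definite for the supremum norm on $C([0,1])$, see \cite[Section 4.1]{ZGD}.

Less is known without this restriction. On a bounded subset of a Hilbert space, the contraction principle deals with Lipschitz functions of the squared distance. Dimension-free covering bounds for several Lipschitz profiles in Euclidean spaces are given in \cite{PP}. The influence of Banach space geometry on the complexity of \emph{linear} classes is studied in \cite{MS}. The recovery of a measure from its convolution with a function of the norm, mainly a power, is the subject of \cite{GK,Kol}. For a different notion, the spatial depth, a dimension-free rate and the characterisation property were recently proved in \cite{GYK} and \cite{GSK}.

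This paper treats all profiles in Definition~\ref{def:depth}. Put $\X_p=L^p([0,1])$ for $1\le p<\infty$ and $\X_\infty=C([0,1])$. With $1/\infty=0$, set
\[
q=\max\{p,2\},\qquad \theta=1-1/q,\qquad
\omega_\kappa(\delta)=\sup_{t>0}\{\kappa(t)-\kappa(e^{\delta}t)\}.
\]
The modulus $\omega_\kappa$ is positive for $\delta>0$, tends to zero with $\delta$, and is non-decreasing and subadditive. In particular
\begin{equation}\label{eq:subadd}
\omega_\kappa(\lambda\delta)\le(1+\lambda)\,\omega_\kappa(\delta),\qquad\lambda,\delta>0.
\end{equation}
Our main result, Theorem~\ref{thm:rate}, says that the minimax rate for estimating the $h$-depth uniformly on $\X_p$ is
\[
\omega_\kappa(n^{-1/q})+\kappa(0)\,n^{-1/2},
\]
up to constants depending on $p$ only, and that the sample depth attains it for all bandwidths at once.

Section~\ref{sec:tools} collects tools, and Section~\ref{sec:max} proves a maximal inequality that takes over the role played by the KME in \cite{WN}. Section~\ref{sec:asymptotics} contains the main result, the exact rate of the sample depth for regular profiles in an arbitrary normed space (Theorem~\ref{thm:general}), and a necessary and sufficient condition for the CLT (Theorem~\ref{thm:clt}). In Section~\ref{sec:char} we identify all $h$-depths that characterise distributions in an infinite-dimensional Hilbert space (Theorem~\ref{thm:char}). Section~\ref{sec:conclusion} discusses the scope of the results.

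\section{Rademacher Averages}\label{sec:tools}

The letters $c,C$ denote positive constants that may change from line to line, and subscripts show what they depend on. The $\eps_i$ are independent uniform signs and the $g_i$ are independent standard normal variables, all independent of the sample. For $V\subset\R^s$ put $G(V)=\E\sup_{v\in V}\lvert\sum_i g_iv_i\rvert$. All function classes below are separable in the uniform norm, so their suprema are measurable.

\subsection{General Inequalities}

Write $\G_n=\sqrt n(P_n-P)$. For a class of functions bounded by $H$, the symmetrisation inequalities \cite[Section 2.3]{VW} read
\begin{equation}\label{eq:sym}
\tfrac12\,\E\sup_f\lvert\G_nf\rvert\le n^{-1/2}\,\E\sup_f\Big\lvert\sum_{i=1}^n\eps_if(X_i)\Big\rvert\le2\,\E\sup_f\lvert\G_nf\rvert+H.
\end{equation}
The contraction principle \cite[Theorem 4.12]{LT} gives, for $V\subset\R^s$ and a Lipschitz function $\phi$,
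\begin{equation}\label{eq:contr}
\E\sup_{v\in V}\Big\lvert\sum_i\eps_i\phi(v_i)\Big\rvert\le2\Lip(\phi)\,\E\sup_{v\in V}\Big\lvert\sum_i\eps_iv_i\Big\rvert+\lvert\phi(0)\rvert\sqrt s .
\end{equation}
By Jensen's inequality, deleting summands cannot increase such an average. The bounded differences inequality \cite[Theorem 6.2]{BLM}, applied to $Z=\Delta_n(\kappa;P)$ or $Z=\sup_h\Delta_n(\kappa^h;P)$, gives
\begin{equation}\label{eq:mcd}
\bbP(\lvert Z-\E Z\rvert>t)\le2e^{-2nt^2/\kappa(0)^2}.
\end{equation}

We need a form of \eqref{eq:contr} in which $\phi$ varies too. The next lemma is in the spirit of Maurer's chain rule \cite{Maurer} and, like that result, rests on the majorising measure theorem.

\begin{lemma}\label{lem:chain}
Let $I$ be a bounded interval and $V\subset I^s$. Let $\Phi$ be a family of $s$-tuples of $\Lambda$-Lipschitz functions $I\to[-\delta,\delta]$, with covering numbers $N(t)$ for the metric $d(\phi,\phi')=\max_i\norm{\phi_i-\phi_i'}_\infty$. Then
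\begin{equation}\label{eq:chain}
\E\sup_{v\in V,\,\phi\in\Phi}\Big\lvert\sum_i\eps_i\phi_i(v_i)\Big\rvert\le C\Big(\Lambda\, G(V)+\sqrt s\int_0^\delta\sqrt{\log(2N(t))}\,dt\Big).
\end{equation}
In particular, if $b\in[-1,1]^s$ and $V\subset[-\delta,\delta]^s$ with $\delta\le1$, then
\begin{equation}\label{eq:chain2}
\E\sup_{v\in V,\,\Lip(\phi)\le1}\Big\lvert\sum_i\eps_i\{\phi(b_i+v_i)-\phi(b_i)\}\Big\rvert\le C\big(G(V)+\sqrt{\delta s}\big).
\end{equation}
\end{lemma}

\begin{proof}
Add the zero tuple to $\Phi$. The process in \eqref{eq:chain} then vanishes at some index, and it has sub-Gaussian increments for the metric $\Lambda\norm{v-v'}_2+\sqrt s\,d(\phi,\phi')$ on $V\times\Phi$. We use the results of \cite[Chapter 2]{Tal}. Generic chaining bounds the expected supremum by a constant times the $\gamma_2$ functional of this metric. Taking products of admissible partitions bounds that functional by $C\{\Lambda\gamma_2(V,\norm{\cdot}_2)+\sqrt s\,\gamma_2(\Phi,d)\}$. The majorising measure theorem gives $\gamma_2(V,\norm{\cdot}_2)\le CG(V)$, and $\gamma_2(\Phi,d)$ is at most a constant times Dudley's entropy integral. This proves \eqref{eq:chain}.

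For \eqref{eq:chain2}, take $I=[-\delta,\delta]$ and $\phi_i=\phi(b_i+\cdot)-\phi(b_i)$. The $1$-Lipschitz functions on $[-2,2]$ that vanish at zero have uniform metric entropy at most $C/t$, so $\log(2N(t))\le C/t$ for $t\le1$.
\end{proof}

\begin{lemma}\label{lem:union}
Let $V_\alpha\subset\R^n$ be countably many bounded sets. Put $Z_\alpha=\sup_{v\in V_\alpha}\lvert\sum_i\eps_iv_i\rvert$ and call $\sigma_\alpha=\sup_{v\in V_\alpha}\norm v_2$ the \emph{radius} of $Z_\alpha$. Then
\[
\E\sup_\alpha\,(Z_\alpha-\E Z_\alpha)_+\le C\Big(\sum_\alpha\sigma_\alpha^8\Big)^{1/8}.
\]
\end{lemma}

\begin{proof}
The variable $Z_\alpha$ is a convex, $\sigma_\alpha$-Lipschitz function of the signs. Hence $\bbP(Z_\alpha>\E Z_\alpha+t)\le e^{-t^2/(8\sigma_\alpha^2)}$ \cite[Theorem 6.10]{BLM}, and $\E(Z_\alpha-\E Z_\alpha)_+^8\le C\sigma_\alpha^8$. Sum over $\alpha$ and apply Jensen's inequality.
\end{proof}

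\subsection{Distances in \texorpdfstring{$L^p$}{Lp}}

For $p\le2$, Schoenberg \cite{Sch38b} showed that there is a map $\Psi$ from $\X_p$ into a Hilbert space such that
\begin{equation}\label{eq:embed}
\Psi(0)=0,\qquad\norm{\Psi(x)-\Psi(y)}^2=\norm{x-y}^p .
\end{equation}
For $p>2$ we argue pointwise in the argument of the functions instead.

\begin{lemma}\label{lem:width}
Let $p<\infty$, $z_1,\dots,z_s\in B(0,1)\subset\X_p$ and $0<r\le1$. Then
\[
\E\sup_{\norm w\le r}\Big\lvert\sum_ig_i(\norm{w-z_i}^p-\norm{z_i}^p)\Big\rvert\le C_p\,r^{1/2}s^{\theta}.
\]
\end{lemma}

\begin{proof}
If $p\le2$, the sum equals $\norm w^p\sum_ig_i-2\langle\Psi(w),\sum_ig_i\Psi(z_i)\rangle$. The expectation is then at most $(r^p+2r^{p/2})\sqrt s$.

Let $p>2$ and $\chi(a,b)=\lvert a-b\rvert^p-\lvert a\rvert^p-\lvert b\rvert^p$. The sum equals
\begin{equation}\label{eq:split}
\norm w^p\sum_ig_i+\int_0^1\sum_ig_i\,\chi(w(t),z_i(t))\,dt,
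\end{equation}
and the first term contributes at most $r^p\sqrt s$. Put $\beta(t)=(s^{-1}\sum_i\lvert z_i(t)\rvert^p)^{1/p}$, so that $\norm\beta\le1$. Since $\chi(a,0)=0$, we may ignore the points where $\beta(t)=0$.

The mean value theorem gives $\lvert\partial_1\chi(u,b)\rvert\le C_p(\lvert b\rvert\lvert u\rvert^{p-2}+\lvert b\rvert^{p-1})$. Because $2\le p\le2(p-1)$, we also have
\[
\Big(\sum_iz_i(t)^2\Big)^{1/2}\le s^{1/2}\beta(t),\qquad\Big(\sum_i\lvert z_i(t)\rvert^{2(p-1)}\Big)^{1/2}\le s^{\theta}\beta(t)^{p-1}.
\]
Define
\[
Y_t(u)=\frac{\sum_ig_i\,\partial_1\chi(u,z_i(t))}{s^\theta\beta(t)(\beta(t)+\lvert u\rvert)^{p-2}},\qquad
W_t=\Big(\int_\R Y_t(u)^2\frac{\beta(t)\,du}{(\beta(t)+\lvert u\rvert)^2}\Big)^{1/2}.
\]
Each $Y_t(u)$ is centred normal with variance at most $C_p$. The weight in $W_t$ has mass $2$, so $\E W_t^{2p}\le C_p$ by Jensen's inequality. As $\chi(0,b)=0$, the Cauchy--Schwarz inequality gives, for every $a\in\R$,
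\[
\Big\lvert\sum_ig_i\chi(a,z_i(t))\Big\rvert=\Big\lvert\int_0^a\sum_ig_i\,\partial_1\chi(u,z_i(t))\,du\Big\rvert\le s^\theta\,W_t\,\beta(t)^{1/2}\,\lvert a\rvert^{1/2}\,(\beta(t)+\lvert a\rvert)^{p-1}.
\]
By H\"older's inequality with exponents $2p$, $2p$ and $p/(p-1)$, the modulus of the integral in \eqref{eq:split} is at most
\[
s^\theta\Big(\int_0^1W_t^{2p}\beta(t)^p\,dt\Big)^{1/(2p)}r^{1/2}\,2^{p-1}.
\]
This bound does not involve $w$, and its expectation is at most $C_pr^{1/2}s^\theta$.
\end{proof}

\subsection{Scales and Anchors}\label{subsec:anchors}

\noindent\textbf{Dyadic pieces of a profile.} For $l\in\mathbb Z$ put
\[
\kappa_l(t)=\kappa(t\vee2^{l-2})-\kappa(t\vee2^{l-1}).
\]
This function is non-negative, non-increasing, constant on $[0,2^{l-2}]$ and zero on $[2^{l-1},\infty)$. Moreover $\sum_l\kappa_l=\kappa$.

\smallskip\noindent\textbf{Anchors.} Fix points $y_1,\dots,y_n\in\X$, always counted with multiplicity. For an integer $j\ge0$ with $2^j\le n$, let $r_j(i)$ be the least $r\ge0$ such that $B(y_i,r)$ contains at least $2^j$ points. The following Vitali-type construction is known in metric geometry as a density net \cite{CDG}.

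\begin{lemma}\label{lem:net}
There is a set $A_j\subset\X$ with $\lvert A_j\rvert\le n2^{-j}$ such that $\dist(x,A_j)\le5r$ whenever $B(x,r)$ contains at least $2^j$ points.
\end{lemma}

\begin{proof}
Inspect the balls $B(y_i,r_j(i))$ in order of non-decreasing radius, and keep a ball if it is disjoint from those kept before. Let $A_j$ consist of the centres of the kept balls. Then $\lvert A_j\rvert\le n2^{-j}$, and $\dist(y_i,A_j)\le2r_j(i)$ for all $i$. If $B(x,r)$ contains at least $2^j$ points and $y_i$ is one of them, then $r_j(i)\le2r$, so $\dist(x,A_j)\le r+4r$.
\end{proof}

Let $a_j(x)$ be a point of $A_j$ nearest to $x$. If $B(x,2^l)$ contains $N\ge1$ points, we call $j(x,l)=\lfloor\log_2N\rfloor$ the \emph{level} of the scale $l$ at $x$. It is non-decreasing in $l$. For $j=j(x,l)$ and $a=a_j(x)$, Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:balls}
\norm{x-a}\le5\cdot2^l,\qquad B(x,2^l)\subset B(a,6\cdot2^l)\subset B(x,2^{l+4}).
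\end{equation}

\smallskip\noindent\textbf{Monotone sums.} Given $a\in\X$, order the points by non-decreasing distance from $a$. Let $M(a,s)$ be the largest modulus of the first $s\wedge n$ partial sums of the signs in this order. Its radius is at most $\sqrt s$, and $\E M(a,s)\le2\sqrt s$ by Doob's inequality. If $f\ge0$ is non-increasing and $f(\norm{a-y_i})\ne0$ for at most $s$ indices, summation by parts gives
\begin{equation}\label{eq:abel}
\Big\lvert\sum_i\eps_if(\norm{a-y_i})\Big\rvert\le f(0)\,M(a,s).
\end{equation}

\section{A Maximal Inequality for \texorpdfstring{$h$}{h}-Depth}\label{sec:max}

Call $\kappa$ \emph{log-Lipschitz} with constant $L$ if $u\mapsto\kappa(e^u)$ is $L$-Lipschitz on $\R$. For $R\in(0,\infty]$, let $\K(H,L,R)$ consist of the zero function and all such profiles that satisfy $\kappa(0)\le H$ and vanish on $[R,\infty)$. The last condition is void if $R=\infty$. In this class
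\begin{equation}\label{eq:pieces}
0\le\kappa_l\le L,\qquad\Lip(\kappa_l)\le4L2^{-l}.
\end{equation}
In this section $1\le p\le\infty$, the points $y_1,\dots,y_n\in\X_p$ are fixed, and suprema over $\kappa$ run through $\K(H,L,R)$. We start with one scale and one anchor.

\begin{lemma}\label{lem:single}
Suppose that $B(a,6\cdot2^l)$ contains at most $s$ points, and let $k\ge0$. Then
\[
\E\sup_{\kappa,\ \norm{x-a}\le5\cdot2^{l-k}}\Big\lvert\sum_i\eps_i\{\kappa_l(\norm{x-y_i})-\kappa_l(\norm{a-y_i})\}\Big\rvert\le C_pL\,2^{-k/2}s^\theta .
\]
\end{lemma}

\begin{proof}
Only the points in $B(a,6\cdot2^l)$ contribute. By \eqref{eq:pieces} each term has modulus at most $20L2^{-k}$, which settles the case $p=\infty$.

For $p<\infty$ put $z_i=(y_i-a)/(6\cdot2^l)$ and $w=(x-a)/(6\cdot2^l)$, so that $\norm{z_i}\le1$ and $\norm w\le2^{-k}$. The $i$th difference equals $\phi(b_i+v_i)-\phi(b_i)$, where
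\[
\phi(u)=\kappa_l(6\cdot2^lu_+^{1/p}),\qquad b_i=\norm{z_i}^p,\qquad v_i=\norm{w-z_i}^p-\norm{z_i}^p.
\]
The function $\phi$ is constant for $u\le24^{-p}$, so $\Lip(\phi)\le C_pL$. Also $\lvert v_i\rvert\le p2^{p-1}2^{-k}$. Divide $b_i$ and $v_i$ by $p2^{p-1}$, and apply \eqref{eq:chain2} and Lemma~\ref{lem:width} with $\delta=r=2^{-k}$.
\end{proof}

These bounds cannot simply be added, because there are infinitely many scales and the whole space has to be covered. The proof below groups the scales by their level. While the level stays constant, the anchor stays fixed and the errors decay geometrically. Only a few scales lie near each change of level.

\begin{theorem}\label{thm:max}
Suppose that every ball of radius $64R$ contains at most $m\le n$ of the points $y_1,\dots,y_n\in\X_p$, where $m=n$ if $R=\infty$. Then
\[
\E\sup_{x\in\X_p}\ \sup_{\kappa\in\K(H,L,R)}\Big\lvert\sum_{i=1}^n\eps_i\,\kappa(\norm{x-y_i})\Big\rvert\le C_p\big\{Lm^{\theta}+(H+L)\,n^{3/8}m^{1/8}\big\}.
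\]
\end{theorem}

\begin{proof}
Write the sum as the absolutely convergent series $\sum_lF_l(x,\kappa)$, where $F_l(x,\kappa)=\sum_i\eps_i\kappa_l(\norm{x-y_i})$. For a given $x$ we need only consider the scales for which $2^l<4R$ and $B(x,2^l)$ contains a point. They satisfy
\[
0\le j(x,l)\le j(x,l+4)\le J\coloneqq\lfloor\log_2m\rfloor .
\]
Call such a scale \emph{steep} if $j(x,l)<j(x,l+4)$, and \emph{flat} otherwise.

\smallskip\noindent\emph{Step 1: Steep scales.} Consider $\alpha=(j,j',a,l)$ with $0\le j<j'\le J$ and $a\in A_j$. Let $T_\alpha$ be the set of $x$ for which $l$ is steep, $j(x,l)=j$, $j(x,l+4)=j'$ and $a_j(x)=a$. Discard the empty sets and put $Z_\alpha=\sup_{\kappa,\,x\in T_\alpha}\lvert F_l(x,\kappa)\rvert$. By \eqref{eq:balls}, the ball $B(a,6\cdot2^l)$ contains fewer than $2^{j'+1}$ points. Lemma~\ref{lem:single} with $k=0$, together with \eqref{eq:abel} for $F_l(a,\kappa)$, gives
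\[
\E Z_\alpha\le C_pL2^{j'\theta}.
\]

To bound the radius, let $x\in T_\alpha$ and $\kappa_l(\norm{x-y_i})\ne0$. Then $\norm{x-y_i}<2^{l-1}$. Thus $B(y_i,2^{l-1})\subset B(x,2^l)$ contains fewer than $2^{j+1}$ points, whereas $B(y_i,2^{l+5})\supset B(x,2^{l+4})$ contains at least $2^{j+1}$. So $i$ lies in
\[
S_{j,l}=\{i\colon2^{l-1}<r_{j+1}(i)\le2^{l+5}\}.
\]
It follows that $\sigma_\alpha^2\le L^2\min\{2^{j+1},\lvert S_{j,l}\rvert\}$, and clearly $\sum_l\lvert S_{j,l}\rvert\le6n$. For fixed $j$ there are at most $n2^{-j}$ choices of $a$, and $J-j\le n2^{-j}$ choices of $j'$. Hence
\[
\sum_{j',a,l}\sigma_\alpha^8\le(n2^{-j})^2\,L^8\,2^{3(j+1)}\,6n=CL^8n^32^j.
\]
By Lemma~\ref{lem:union}, the variable $U_j=\sup_{j',a,l}(Z_\alpha-\E Z_\alpha)_+$ satisfies $\E U_j\le CLn^{3/8}2^{j/8}$.

Fix $x$. If $l$ and $l'\ge l+4$ are both steep, then $j(x,l)<j(x,l+4)\le j(x,l')<j(x,l'+4)$. So each value of $j$, and each value of $j'$, occurs for at most four steep scales. Therefore
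\begin{equation}\label{eq:steep}
\E\sup_{x,\kappa}\sum_{l\text{ steep}}\lvert F_l(x,\kappa)\rvert\le4\sum_{j'=0}^JC_pL2^{j'\theta}+4\sum_{j=0}^{J-1}\E U_j\le C_pL\,(m^\theta+n^{3/8}m^{1/8}).
\end{equation}

\smallskip\noindent\emph{Step 2: Flat scales, leading term.} Fix $j\le J$, and let $I_j(x)$ be the set of flat scales of level $j$ at $x$. Write $a=a_j(x)$, $d=\norm{x-a}$ and $d_i=\norm{a-y_i}$. By \eqref{eq:balls}, for $l\in I_j(x)$ we have $d\le5\cdot2^l$, and
\begin{equation}\label{eq:few}
B(a,6\cdot2^l)\text{ contains fewer than }2^{j+1}\text{ points}.
\end{equation}
Define $e_{l,i}$ by
\[
\kappa_l(\norm{x-y_i})=\kappa_l(d\vee d_i)+e_{l,i}.
\]
The function $f(t)=\sum_{l\in I_j(x)}\kappa_l(d\vee t)$ is non-increasing with $f(0)\le H$. The balls in \eqref{eq:few} are nested, so $f(d_i)\ne0$ for fewer than $2^{j+1}$ indices. By \eqref{eq:abel} and Lemma~\ref{lem:union},
\begin{equation}\label{eq:lead}
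\begin{split}
\E\sup_{x,\kappa}\Big\lvert\sum_i\eps_if(d_i)\Big\rvert&\le H\,\E\max_{a\in A_j}M(a,2^{j+1})\\
&\le CH\{2^{j/2}+(n2^{3j})^{1/8}\}\le CHn^{3/8}2^{j/8}.
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 3: Flat scales, error term.} Keep $j$ fixed and fix an integer $k\ge0$. For each pair $(a,l)\in A_j\times\mathbb Z$ that satisfies \eqref{eq:few}, define $d$, $d_i$ and $e_{l,i}$ relative to this $a$, and put
\[
Z_{k,a,l}=\sup_{\kappa,\ \norm{x-a}\le5\cdot2^{l-k}}\Big\lvert\sum_i\eps_ie_{l,i}\Big\rvert .
\]
Since $\kappa_l$ is monotone,
\[
e_{l,i}=\{\kappa_l(\norm{x-y_i})-\kappa_l(d_i)\}+\{\kappa_l(d_i)-\kappa_l(d)\}_+ .
\]
Lemma~\ref{lem:single} applies to the first part. The second part is a non-increasing function of $d_i$ that vanishes for $d_i\ge2^{l-1}$ and is at most $20L2^{-k}$, so \eqref{eq:abel} applies to it. Thus $\E Z_{k,a,l}\le C_pL2^{-k/2}2^{j\theta}$.

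The triangle inequality gives $\big\lvert\norm{x-y_i}-d\vee d_i\big\rvert\le d\wedge d_i\le\sqrt{dd_i}$. Also $e_{l,i}=0$ when $d_i>6\cdot2^l$. By \eqref{eq:pieces}, the radius therefore satisfies
\[
\sigma_{k,a,l}^2\le80L^22^{-k}\sum_{i\colon d_i\le6\cdot2^l}2^{-l}d_i .
\]
By \eqref{eq:few} this is at most $CL^22^{-k}2^j$. Summing a geometric series for each $i$ also gives $\sum_l\sigma_{k,a,l}^2\le CL^22^{-k}n$. Hence $\sum_{a,l}\sigma_{k,a,l}^8\le CL^82^{-4k}n^22^{2j}$. As $2^j\le n$, Lemma~\ref{lem:union} yields
\begin{equation}\label{eq:err}
\E\sup_{a,l}Z_{k,a,l}\le C_pL\,2^{-k/2}\,(2^{j\theta}+n^{3/8}2^{j/8}).
\end{equation}

Now return to a given $x$ and $a=a_j(x)$. If $d=0$, all errors vanish. Otherwise each $l\in I_j(x)$ determines an integer $k\ge0$ by $5\cdot2^{l-k-1}<d\le5\cdot2^{l-k}$, and distinct $l$ give distinct $k$. Therefore
\[
\sum_{l\in I_j(x)}\Big\lvert\sum_i\eps_ie_{l,i}\Big\rvert\le\sum_{k\ge0}\sup_{a,l}Z_{k,a,l}.
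\]
Sum \eqref{eq:err} over $k$, sum the result and \eqref{eq:lead} over $j\le J$, and add \eqref{eq:steep}.
\end{proof}

\section{Asymptotics of \texorpdfstring{$h$}{h}-Depth Without KME}\label{sec:asymptotics}

\noindent\textbf{Uniform consistency: Lebesgue and supremum norms.} We can now prove the main result. The infimum below runs over all estimators $\widehat D$ of the depth function that are based on $X_1,\dots,X_n$.

\begin{theorem}\label{thm:rate}
Let $1\le p\le\infty$ and $q=\max\{p,2\}$. For a profile $\kappa$ and $n\ge1$ put $\tau_n=\omega_\kappa(n^{-1/q})+\kappa(0)n^{-1/2}$. Then
\[
c_p\,\tau_n\le\inf_{\widehat D}\sup_{P\in\calP(\X_p)}\E\sup_{x\in\X_p}\lvert\widehat D(x)-D_\kappa(x;P)\rvert\le\sup_{P\in\calP(\X_p)}\E\sup_{h>0}\Delta_n(\kappa^h;P)\le C_p\,\tau_n .
\]
\end{theorem}

\begin{proof}
The middle inequality is trivial.

\smallskip\noindent\emph{Upper bound.} Let $\delta=n^{-1/q}$ and $\widetilde\kappa(t)=\delta^{-1}\int_0^\delta\kappa(e^st)\,ds$. Then $0\le\kappa-\widetilde\kappa\le\omega_\kappa(\delta)$. The derivative of $\widetilde\kappa(e^u)$ is $\delta^{-1}\{\kappa(e^{u+\delta})-\kappa(e^u)\}$. So every $\widetilde\kappa^h$ lies in $\K(\kappa(0),L,\infty)$ with $L=\omega_\kappa(\delta)/\delta$. By \eqref{eq:sym} and Theorem~\ref{thm:max}, applied conditionally on the sample,
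\[
\E\sup_h\Delta_n(\kappa^h;P)\le\omega_\kappa(\delta)+C_p\{Ln^{-1/q}+\kappa(0)n^{-1/2}\}\le C_p\tau_n .
\]

\smallskip\noindent\emph{Lower bound, second term.} Choose $y$ with $\kappa(\norm y)\le\kappa(0)/2$. For $P=u\delta_0+(1-u)\delta_y$, the depth $D_\kappa(0;P)$ is affine in $u$ with slope at least $\kappa(0)/2$. The minimax absolute error for a Bernoulli parameter is at least $cn^{-1/2}$. This gives the bound $c\,\kappa(0)n^{-1/2}$, in any normed space.

\smallskip\noindent\emph{Lower bound, first term.} Let $N=2n$. The space $\X_p$ contains vectors $e_1,\dots,e_N$ isometrically equivalent to the standard basis of $\ell_q^N$. For $p\ge2$ take disjointly supported functions of norm one. For $p<2$ take normalised independent Gaussian variables on $[0,1]$.

Put $\gamma=N^{-1/q}/2$ and let $\lambda>0$. For $\sigma\in\{-1,1\}^N$ let $P_\sigma$ be uniform on $\{\lambda\sigma_ie_i\colon i\le N\}$, and let $x_\sigma=\lambda\gamma\sum_i\sigma_ie_i$. The distance $\norm{x_{\sigma'}-\lambda\sigma_ie_i}$ equals $\lambda t_-$ if $\sigma_i'=\sigma_i$, and $\lambda t_+$ otherwise. Here $t_\pm=1\pm1/2$ if $q=\infty$, and
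\[
t_\pm^q=(1\pm\gamma)^q+(N-1)\gamma^q
\]
if $q<\infty$. In the latter case $t_-^q\le2$ and $t_+^q-t_-^q\ge q\gamma$. So $\log(t_+/t_-)\ge c_pn^{-1/q}$ in all cases. By \eqref{eq:subadd}, we can choose $\lambda$ so that
\begin{equation}\label{eq:gap}
\Gamma_n\coloneqq\kappa(\lambda t_-)-\kappa(\lambda t_+)\ge c_p\,\omega_\kappa(n^{-1/q}).
\end{equation}
With $d_H$ the Hamming distance, $D_\kappa(x_{\sigma'};P_\sigma)=\kappa(\lambda t_-)-\Gamma_n\,d_H(\sigma',\sigma)/N$. Given $\widehat D$, let $\widehat\sigma$ maximise $\sigma'\mapsto\widehat D(x_{\sigma'})$. Then
\[
\Gamma_n\,d_H(\widehat\sigma,\sigma)/N=D_\kappa(x_\sigma;P_\sigma)-D_\kappa(x_{\widehat\sigma};P_\sigma)\le2\sup_x\lvert\widehat D(x)-D_\kappa(x;P_\sigma)\rvert .
\]
Draw $\sigma$ uniformly at random. Given the sample, at least $N/2$ coordinates of $\sigma$ are unobserved and still uniform. Hence $\E\,d_H(\widehat\sigma,\sigma)\ge N/4$, and the risk is at least $\Gamma_n/8$ for some $\sigma$.
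\end{proof}

Together with \eqref{eq:mcd}, the theorem shows that $\sup_h\Delta_n(\kappa^h;P)$ is almost completely of order $\omega_\kappa(n^{-1/q})+\sqrt{\log n/n}$. Profiles of the form \eqref{eq:mixture} satisfy $t\lvert\kappa'(t)\rvert\le\kappa(0)$, so they are log-Lipschitz. For $p\le2$ we therefore recover the rate of \cite[Theorem 5]{WN} as a special case.

\begin{example}
The Gauss profile, the Epanechnikov profile $(1-t^2)_+$ and the triangular profile $(1-t)_+$ are log-Lipschitz. Their minimax rate is $n^{-1/2}$ for $p\le2$ and $n^{-1/p}$ for $2<p<\infty$. For $\kappa(t)=(1-t^2)_+^\alpha$ with $0<\alpha<1$ the rate is $n^{-\alpha/q}$. In $C([0,1])$, no estimator of any $h$-depth is consistent uniformly in both $x$ and $P$.
\end{example}

\smallskip\noindent\textbf{Uniform consistency: General norms.} For an arbitrary space $\X$ define
\[
\rho_n(\X)=\frac1n\sup_{z_1,\dots,z_n\in B(0,1)}\E\sup_{w\in B(0,1)}\Big\lvert\sum_{i=1}^n\eps_i\norm{w-z_i}\Big\rvert .
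\]
The sequence $n\rho_n(\X)$ is non-decreasing, and the choice $z_i=0$ shows that $\rho_n(\X)\ge cn^{-1/2}$. Call a profile \emph{regular} if $\norm\kappa_*=\sum_l2^l\Lip(\kappa_l)$ is finite. Compactly supported Lipschitz profiles are regular. So are all profiles \eqref{eq:mixture}, because $\norm{\cdot}_*$ is bounded on the dilations of $e^{-t^2}$. The next result shows that the rate for regular profiles depends on the norm alone.

\begin{theorem}\label{thm:general}
For every separable normed space $\X$, every profile $\kappa$ and every $n\ge1$,
\[
c_\kappa\,\rho_n(\X)\le\sup_{P\in\calP(\X)}\E\,\Delta_n(\kappa;P)\le C\norm\kappa_*\,\rho_n(\X).
\]
Moreover, whether or not $\kappa$ is regular, $\sup_P\bbP(\sup_{m\ge n}\Delta_m(\kappa;P)>t)\to0$ for all $t>0$ if and only if $\rho_n(\X)\to0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Assume that $\kappa$ is regular. Fix points $y_1,\dots,y_n$ and a scale $l$, and put $\lambda_l=2^l\Lip(\kappa_l)$, so that $\kappa_l\le\lambda_l$. For $a\in A_j$, let $Z_{j,a}$ be the supremum of $\lvert\sum_i\eps_i\kappa_l(\norm{x-y_i})\rvert$ over the $x$ with $j(x,l)=j$ and $a_j(x)=a$. By \eqref{eq:balls}, these $x$ and all contributing points lie in $B(a,6\cdot2^l)$. Rescaling this ball and applying \eqref{eq:contr} gives $\E Z_{j,a}\le C\lambda_l\,n\rho_n(\X)$. The squared radius of $Z_{j,a}$ is at most $\lambda_l^22^{j+1}$, so the eighth powers of the radii add up to at most $C\lambda_l^8n^4$. Lemma~\ref{lem:union} gives
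\[
\E\sup_{x\in\X}\Big\lvert\sum_i\eps_i\kappa_l(\norm{x-y_i})\Big\rvert\le C\lambda_l\,n\rho_n(\X).
\]
Sum over $l$ and use \eqref{eq:sym}.

\smallskip\noindent\emph{Lower bound.} Write $\Delta_n^*(\kappa)=\sup_P\E\Delta_n(\kappa;P)$. Dilating $P$ shows that $\Delta_n^*(\kappa^h)=\Delta_n^*(\kappa)$. Choose $u_0$ with $\kappa(u_0)=\kappa(0)/2$, put $A=2/u_0$, and let $\bar\kappa=\int_0^A\kappa^h\,dh$. Then $\Delta_n^*(\bar\kappa)\le A\Delta_n^*(\kappa)$. For $0<t\le2$ we have $\bar\kappa(t)=t\int_{t/A}^\infty\kappa(u)u^{-2}du$, and so
\[
-\bar\kappa'(t)=\int_{t/A}^\infty\frac{\kappa(t/A)-\kappa(u)}{u^2}\,du\ge\int_{u_0}^\infty\frac{\kappa(u_0)-\kappa(u)}{u^2}\,du>0 .
\]
Thus $t\in[0,2]$ is a Lipschitz function of $\bar\kappa(t)$. Given $z_1,\dots,z_n\in B(0,1)$, draw $X_1,\dots,X_n$ from them uniformly with replacement. By \eqref{eq:contr} and \eqref{eq:sym},
\[
\E\sup_{w\in B(0,1)}\Big\lvert\sum_i\eps_i\norm{w-X_i}\Big\rvert\le C_\kappa\{n\Delta_n^*(\kappa)+\sqrt n\}.
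\]
Keep only the first draw of each index. All indices are drawn with the same probability, which is at least $1-e^{-1}$. By Jensen's inequality, the left side is therefore at least $(1-e^{-1})\,\E\sup_w\lvert\sum_i\eps_i\norm{w-z_i}\rvert$. Finally, $\Delta_n^*(\kappa)\ge c\,\kappa(0)n^{-1/2}$ by the two-point argument in the proof of Theorem~\ref{thm:rate}. The lower bound follows.

\smallskip\noindent\emph{Last assertion.} By \eqref{eq:mcd} and the boundedness of $\Delta_n$, the stated convergence is equivalent to $\Delta_n^*(\kappa)\to0$. This forces $\rho_n(\X)\to0$ by the lower bound. The converse follows from the upper bound, since every profile is a uniform limit of compactly supported Lipschitz profiles.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:general} show that $\rho_n(\X_p)$ has order $n^{-1/q}$. Although $q$ is the cotype of $\X_p$, no isomorphic invariant determines the rate in general.

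\begin{example}
In $\X_2$ take an orthonormal family consisting of vectors $e_i$, $i\in\mathbb N$, and $u_S$, where $S$ runs over the finite subsets of $\mathbb N$. For $0<\eta\le\sqrt2-1$ define the equivalent norm
\[
\norm z_\eta=\max\Big\{\norm z,\ \frac{1+\eta}{\sqrt2}\sup_S\sup_{i\in S}\lvert\langle z,u_S-e_i\rangle\rvert\Big\}\le(1+\eta)\norm z .
\]
All $e_i$ and $u_S$ still have norm one. The distance $\norm{u_S-e_i}_\eta$ is $(1+\eta)\sqrt2$ if $i\in S$, and $\sqrt2$ otherwise. Taking $z_i=e_i$ and $S=\{i\le n\colon\eps_i=1\}$ gives $\rho_n\ge\eta/\sqrt2$. An arbitrarily small change of the Hilbert norm thus destroys the consistency, uniformly in $P$, of every sample $h$-depth.
\end{example}

\smallskip\noindent\textbf{Asymptotic normality.} We next determine when the CLT of \cite[Theorem 9]{WN} survives without a KME. Weak convergence is understood in the space $\ell^\infty$ of bounded functions on the index set \cite{VW}.

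\begin{theorem}\label{thm:clt}
For $1\le p\le\infty$ and a profile $\kappa$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $P\in\calP(\X_p)$, the process $\sqrt n\{D_{\kappa^h}(x;P_n)-D_{\kappa^h}(x;P)\}$ converges weakly in $\ell^\infty(\X_p\times(0,\infty))$ to a tight centred Gaussian process.
\item For every $P\in\calP(\X_p)$, the sequence $\sqrt n\,\Delta_n(\kappa;P)$ is bounded in probability.
\item $p\le2$ and $\kappa$ is log-Lipschitz.
\end{enumerate}
The limit in (i) has the same covariance as the process $\kappa^h(\norm{x-X_1})$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\smallskip\noindent\emph{(ii) implies (iii).} Suppose that (iii) fails. Then $\sqrt n\,\omega_\kappa(n^{-1/q})$ is unbounded. For $p>2$ this holds because \eqref{eq:subadd} gives $\omega_\kappa(\delta)\ge\delta\,\omega_\kappa(1)/2$ for $\delta\le1$. For $p\le2$, a bound $L$ on this sequence would give
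\[
\omega_\kappa(\delta)\le\limsup_n\,(1+\delta\sqrt n)\,\omega_\kappa(n^{-1/2})\le L\delta,
\]
so that $\kappa$ would be log-Lipschitz.

By \eqref{eq:gap} there are $n_k\to\infty$ with $2^{-k}\sqrt{n_k}\,\Gamma_{n_k}\to\infty$. Let $Q_k$ be the measure $P_{(1,\dots,1)}$ constructed in the proof of Theorem~\ref{thm:rate} for the sample size $n_k$, and let $P=\sum_{k\ge1}2^{-k}Q_k$. Draw $n=n_k$ observations from this mixture, recording the component of each. Retain an observation if it comes from $Q_k$ and no other observation from $Q_k$ equals it. The expected number retained is
\[
n2^{-k}\{1-2^{-k}/(2n)\}^{n-1}\ge n2^{-k-1}.
\]
In that construction, $\kappa(\norm{x_\sigma-\lambda e_i})$ equals a constant plus $\Gamma_n\sigma_i/2$. Delete the other summands and match $\sigma$ to the signs of the retained observations. This gives
\[
\E\sup_x\Big\lvert\sum_i\eps_i\kappa(\norm{x-X_i})\Big\rvert\ge n2^{-k-2}\,\Gamma_n .
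\]
By \eqref{eq:sym}, $\sqrt{n_k}\,\E\Delta_{n_k}(\kappa;P)\to\infty$. By \eqref{eq:mcd}, $\sqrt{n_k}\,\Delta_{n_k}(\kappa;P)\to\infty$ in probability, so (ii) fails.

\smallskip\noindent\emph{(iii) implies (i).} Let $p\le2$. We prove the stronger statement that the whole class
\[
\{f_{x,\kappa}=\kappa(\norm{x-\cdot})\colon x\in\X_p,\ \kappa\in\K(1,1,\infty)\}
\]
is $P$-Donsker for every $P$. Fix $\eta\in(0,1)$. Call a class \emph{small} if $\limsup_n\E\sup_f\lvert\G_nf\rvert\le C_p\eta$. It suffices to write $f_{x,\kappa}$, for each $\eta$, as a member of a bounded Donsker class plus a member of a small class. Indeed, the finite partition criterion for asymptotic tightness \cite[Theorem 1.5.6]{VW} then holds, and the finite-dimensional distributions converge by the ordinary CLT.

Bounded Donsker classes are stable under sums, finite unions, Lipschitz maps and multiplication by a fixed indicator \cite[Section 2.10]{VW}. To show that a class is small we use \eqref{eq:sym}, condition on the sample, and keep only the observations in the set that supports the class.

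Choose a finite set $F$ of atoms of $P$, and a compact set $K$ that contains no atom, such that $P(F\cup K)\ge1-\eta^2$. The functions $f_{x,\kappa}1_F$ form a bounded finite-dimensional class, which is Donsker. The functions $f_{x,\kappa}1_{(F\cup K)^c}$ form a small class by Theorem~\ref{thm:max} and Jensen's inequality. It remains to treat $f_{x,\kappa}1_K$, which we do in three parts.

\emph{Short distances.} Cover $K$ by finitely many open sets $O_j$ of probability at most $\eta^8$. By Lebesgue's number lemma there is $r>0$ such that every subset of $K$ of diameter at most $128r$ lies in some $O_j$. The function $\kappa-\kappa(\cdot\vee r)$ belongs to $\K(1,1,r)$. Apply Theorem~\ref{thm:max} to the observations in $K$, with $m=n\max_jP_n(O_j\cap K)$. The resulting bound is $C_p\sqrt n\,(m/n)^{1/8}$, and $\limsup_n\E(m/n)^{1/8}\le\eta$ by the law of large numbers. So this part is small, and we are left with the functions $y\mapsto\kappa(\norm{x-y}\vee r)1_K(y)$.

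\emph{Distant centres.} Let $K\subset B(0,R_0)$ and $T=r+6R_0/\eta^2$. For $\norm x>T$ and $y\in K$,
\[
\kappa(\norm{x-y}\vee r)=\kappa(\norm x)+\{\phi(v_x(y))-\phi(0)\},
\]
where $\phi(v)=\kappa(\norm x(1+v)^{1/p})$ and, by \eqref{eq:embed},
\[
v_x(y)=\frac{\norm{x-y}^p}{\norm x^p}-1=\frac{\norm y^p-2\langle\Psi(x),\Psi(y)\rangle}{\norm x^p}.
\]
The first expression shows that $\lvert v_x(y)\rvert\le3R_0/T\le\eta^2/2$. The second shows that $G(V)\le3\eta\sqrt n$, where $V$ is the set of vectors of values of the $v_x$ at the observations in $K$. The function $\phi$ is $2$-Lipschitz on $[-1/2,1/2]$. By \eqref{eq:chain2}, the terms in braces, restricted to $K$, form a small class. The class of functions $\kappa(\norm x)1_K$ is Donsker.

\emph{Remaining centres.} For $\norm x\le T$ and $y\in K$ write $\norm{x-y}^p=\langle U(x),W(y)\rangle$ in a Hilbert space, where
\[
U(x)=(\norm x^p,-2\Psi(x),1),\qquad W(y)=(1,\Psi(y),\norm y^p).
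\]
The set $W(K)$ is compact, and $\norm{U(x)},\norm{W(y)}\le M$ for some finite $M$. Our functions are $\phi_\kappa(\langle U(x),W(\cdot)\rangle)1_K$, where $\phi_\kappa(u)=\kappa(u_+^{1/p}\vee r)$ is bounded by one and Lipschitz with constant $\Lambda=r^{-p}$. Choose an orthogonal projection $\Pi$ of finite rank such that
\[
\Lambda M\sup_{y\in K}\norm{W(y)-\Pi W(y)}\le\eta .
\]
Next, for $\delta\in(0,1)$, choose a finite $\delta$-net of $\{\phi_\kappa\}$ in the uniform norm on $[-2M^2,2M^2]$, and let $\bar\phi_\kappa$ be a member nearest to $\phi_\kappa$. The functions $\langle U(x),W(\cdot)\rangle1_K$ form a Donsker class by the CLT in Hilbert spaces. Hence so do the functions $\bar\phi_\kappa(\langle U(x),W(\cdot)\rangle)1_K$.

At an observation $X_i\in K$, the remainder equals $\phi_i(v_i)$, where
\[
\phi_i(v)=(\phi_\kappa-\bar\phi_\kappa)(\langle\Pi U(x),W(X_i)\rangle+v),\qquad v_i=\langle U(x),W(X_i)-\Pi W(X_i)\rangle .
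\]
On $[-M^2,M^2]$ the $\phi_i$ are $2\Lambda$-Lipschitz and bounded by $\delta$. The set $V$ of vectors $(v_i)$ satisfies $\Lambda G(V)\le\eta\sqrt n$. The tuples $(\phi_i)$ are parametrised by one bounded $2\Lambda$-Lipschitz function and one bounded finite-dimensional vector $\Pi U(x)$. So $\log(2N(t))\le C'/t$ for $t\le1$, where $C'$ does not depend on $\delta$, $n$ or the sample. By \eqref{eq:chain}, the Rademacher average of the remainder is at most $C(\eta+\sqrt{C'\delta})\sqrt n$. The remainder is therefore small once $\delta\le\eta^2/C'$.
\end{proof}

\section{Characterising Probability Measures Using General Profiles}\label{sec:char}

A depth has the \emph{characterisation property} if $D(\cdot;P)=D(\cdot;Q)$ implies $P=Q$. In a Hilbert space, the Gauss and inverse multi-quadric $h$-depths have this property \cite{WD,WN}, and so do all those of the form \eqref{eq:mixture} \cite{ZGD}. The next theorem settles the question for all profiles. Recall that an entire function is of \emph{exponential type} if its modulus is at most $Ce^{\sigma\lvert z\rvert}$ for some $C$ and $\sigma$.

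Two ingredients of the proof are known. Shifting the centre along a weakly null sequence is a standard device in the study of potentials in infinite dimensions, a subject for which we refer to \cite{GK,Kol}. Step~3 amounts to Christensen's small ball theorem \cite{Chr}, of which we include a short proof.

\begin{theorem}\label{thm:char}
Let $\X$ be an infinite-dimensional separable Hilbert space and let $\kappa$ be a profile. Then $D_\kappa$ has the characterisation property if and only if $\kappa$ is not the restriction to $[0,\infty)$ of an even entire function of exponential type.
\end{theorem}

\begin{proof}
Put $\psi(u)=\kappa(\sqrt u)$. Suppose first that $\kappa$ extends to an even entire function bounded by $Ce^{\sigma\lvert z\rvert}$. Then $\psi$ is entire. For $t_0\in\R$ and $s\ge0$, the function $z\mapsto\psi((z-t_0)^2+s)$ is entire, is $O(e^{\sigma\lvert z\rvert})$, and is bounded on $\R$. By the Paley--Wiener--Schwartz theorem \cite[Chapter VII]{Schwartz}, its Fourier transform is supported in $[-\sigma,\sigma]$.

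Take a real Schwartz function $\varphi\ne0$ whose Fourier transform vanishes on $[-\sigma-1,\sigma+1]$. Then $\int\varphi=0$, so after rescaling, its positive and negative parts are probability densities. Let $P\ne Q$ be their images under $t\mapsto te$, where $e$ is a unit vector. For $x\in\X$ put $t_0=\langle x,e\rangle$ and $s=\norm x^2-t_0^2$. Then
\[
D_\kappa(x;P)-D_\kappa(x;Q)=\int_\R\psi((t-t_0)^2+s)\,\varphi(t)\,dt=0 .
\]

Conversely, suppose that $D_\kappa(\cdot;P)=D_\kappa(\cdot;Q)$ and $\mu=P-Q\ne0$. Let $\nu_x$ be the image of $\mu$ under $y\mapsto\norm{x-y}^2$. Its Laplace transform
\[
N_x(\lambda)=\int_\X e^{-\lambda\norm{x-y}^2}d\mu(y)
\]
is continuous and bounded by $2$ on $\re\lambda\ge0$, and holomorphic in the interior. Up to a constant factor, the Laplace transform is a unitary map from $L^2(0,\infty)$ onto the Hardy space $\Hardy$ of the right half-plane. It takes $L^2(a,\infty)$ onto $e^{-a\lambda}\Hardy$.

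\smallskip\noindent\emph{Step 1: An orthogonality relation.} Let $(e_k)$ be orthonormal and let $s\ge0$. Then $\norm{x+\sqrt s\,e_k-y}^2\to\norm{x-y}^2+s$ for every $y$. By dominated convergence, $\int\psi(u+s)\,d\nu_x(u)=0$ for all $x$ and $s\ge0$. Define
\[
\bar\psi(u)=\int_0^\infty e^{-s}\psi(u+s)\,ds,\qquad f=\psi-\bar\psi=-\bar\psi' .
\]
The function $f$ is continuous, bounded, non-negative and integrable, so $f\in L^2(0,\infty)$. It also satisfies $\int f(u+s)\,d\nu_x(u)=0$ for all $s\ge0$. By Fubini's theorem, $f$ is orthogonal to $\nu_x*\varphi$ for every $\varphi\in L^2(0,\infty)$. Hence the Laplace transform $F$ of $f$ is orthogonal to the closed linear span $\mathcal M$ of the spaces $N_x\Hardy$, $x\in\X$.

\smallskip\noindent\emph{Step 2: The form of $\mathcal M$.} We claim that the $N_x$ have no common zero $\lambda\ne0$ with $\re\lambda\ge0$. At such a zero, for every $x$, the integral
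\[
\int_\X e^{z\langle x,y\rangle}e^{-\lambda\norm y^2}d\mu(y)
\]
would vanish for all $z\in\lambda\R$. If $\re\lambda=0$, this line contains $z=i$. If $\re\lambda>0$, the integral is entire in $z$, and so again vanishes at $z=i$. The finite complex measure $e^{-\lambda\norm y^2}d\mu(y)$ would thus have zero Fourier transform, which contradicts $\mu\ne0$.

The space $\mathcal M$ is therefore non-zero, and it is invariant under multiplication by $e^{-s\lambda}$, $s\ge0$. By the Beurling--Lax theorem \cite{Lax}, $\mathcal M=\Theta\Hardy$ for an inner function $\Theta$. Each $N_x/\Theta$ is a multiplier of $\Hardy$ of norm at most $2$, so $\lvert N_x\rvert\le2\lvert\Theta\rvert$. By the claim, $\Theta$ has no zeros, and $\lvert\Theta\rvert$ is bounded below near every boundary point other than $0$ and $\infty$. A singular inner function has non-tangential limit zero almost everywhere with respect to its singular measure \cite[Section II.6]{Garnett}. That measure is hence carried by $\{0,\infty\}$, which means that
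\[
\mathcal M=e^{-a\lambda-b/\lambda}\,\Hardy\qquad\text{for some }a,b\ge0 .
\]

\smallskip\noindent\emph{Step 3: $a=0$.} Suppose that $a>0$. Then $\nu_x*1_{[0,a]}$ vanishes almost everywhere on $(0,a)$, so every $\nu_x$ vanishes on $[0,a)$. For $\re\lambda\ge1$ it follows that
\begin{equation}\label{eq:decay}
\lvert N_x(\lambda)\rvert\le e^{-a(\re\lambda-1)}\int_\X e^{-\norm{x-y}^2}d\lvert\mu\rvert(y).
\end{equation}
Fix $\xi\in\X$ and a subspace $E\ni\xi$ of finite dimension $d$. A Gaussian integral gives
\[
\int_Ee^{i\langle\xi,x\rangle}N_x(\lambda)\,dx=\Big(\frac\pi\lambda\Big)^{d/2}e^{-\norm\xi^2/(4\lambda)}\int_\X e^{-\lambda\dist(y,E)^2}e^{i\langle\xi,y\rangle}d\mu(y).
\]
By \eqref{eq:decay}, the last integral is $O(\lvert\lambda\rvert^{d/2}e^{-a\re\lambda})$ on $\re\lambda\ge1$. It is the Laplace transform of a finite complex measure on $[0,\infty)$, and such a bound forces this measure to be supported in $[a,\infty)$ \cite[Chapter VIII]{Schwartz}. Thus
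\[
\int_{\{\dist(y,E)^2<a\}}e^{i\langle\xi,y\rangle}d\mu(y)=0 .
\]
Let $E$ increase through a sequence with dense union. We obtain $\widehat\mu(\xi)=0$ for all $\xi$, a contradiction.

\smallskip\noindent\emph{Step 4: Exponential type.} We now know that $F\perp e^{-b/\lambda}\Hardy$. The map $F(\lambda)\mapsto\lambda^{-1}F(1/\lambda)$ is a unitary involution of $\Hardy$, and it takes $e^{-b/\lambda}\Hardy$ onto $e^{-b\lambda}\Hardy$. Hence $\lambda^{-1}F(1/\lambda)$ is the Laplace transform of some $\varphi\in L^2(0,b)$. That is,
\[
F(\lambda)=\frac1\lambda\int_0^be^{-v/\lambda}\varphi(v)\,dv=\sum_{k\ge0}\frac{(-1)^km_k}{k!\,\lambda^{k+1}},\qquad m_k=\int_0^bv^k\varphi(v)\,dv .
\]
This is the Laplace transform of the entire function $\sum_km_k(-u)^k/(k!)^2$, whose modulus is at most $\norm\varphi_{L^1}e^{2\sqrt{b\lvert u\rvert}}$. By uniqueness and continuity, that function equals $f$ on $[0,\infty)$. Finally,
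\[
\psi(u)=f(u)+\bar\psi(0)-\int_0^uf(v)\,dv .
\]
So $\kappa(t)=\psi(t^2)$ extends to an even entire function of exponential type.
\end{proof}

\begin{example}
A bounded function on $\R$ that extends to an entire function of exponential type has compactly supported Fourier transform. For the even extension of a profile with $\kappa(t)=O(e^{-ct})$ this is impossible, because its Fourier transform is real analytic and non-zero. Such profiles therefore have the characterisation property in every infinite-dimensional separable Hilbert space. They include the Epanechnikov profile, the triangular profile and $e^{-t^4}$. The theorem also covers the known case \eqref{eq:mixture}, where the Fourier transform is a mixture of normal densities.
\end{example}

\begin{example}
The function $s^{-3}\sin^4s$ is odd, entire and of exponential type. Hence
\[
\kappa(t)=\int_t^\infty s^{-3}\sin^4s\,ds
\]
is a smooth, strictly decreasing profile without the characterisation property. It is log-Lipschitz, so in $\X_2$ its $h$-depth still has the rate $n^{-1/2}$ and satisfies the CLT.
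\end{example}

\section{Conclusion}\label{sec:conclusion}

Positive definiteness delivers three properties of the $h$-depth at once, but each has its own exact criterion. The rate in $\X_p$ is governed by the logarithmic modulus of the profile at $n^{-1/q}$. The CLT for all distributions requires precisely that $p\le2$ and that this modulus be at most linear. In an infinite-dimensional Hilbert space, the characterisation property fails only for profiles of exponential type.

Our results concern functions of a norm, and they do not address the non-radial kernels that the KME approach also covers. We have not determined the exact rate for irregular profiles outside the spaces $\X_p$, and Theorem~\ref{thm:char} makes no claim about non-Hilbert norms.

\end{document}
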